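# Order-Optimal Learning of Latent Trees from Sites with Unknown Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov model on a tree with $n$ observed leaves can be learned from $O(\log n)$ samples when its edges are shorter than the Kesten–Stigum bound. This statement, known as Steel's conjecture, has been proved when all samples evolve at the same rate. The standard models of phylogenetics instead give each sample, or site, a hidden rate of its own. For these models, the best known guarantee on general trees requires polynomially many sites.

We reduce this requirement to $O(\log n)$, without knowledge of the rate distribution and without discretizing the edge lengths. In analogy with the crowdsourcing model of Karger, Oh and Shah, we treat each site as a worker of unknown reliability and score it against answers obtained from other sites. For every reversible model with positive substitution rates, $O(Q^{-1}\log n)$ sites suffice, where $Q$ is the mean rate contributed by the slow sites. In particular, Gamma-distributed rates allow reconstruction from $\Theta(\log n)$ sites in polynomial time, whatever the fixed upper bound on the edge lengths. For symmetric models with at least three states, including Jukes–Cantor, the slow sites may extend to any rate below the Kesten–Stigum bound. A lower bound of the same form holds for an oracle that is told every rate.

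## 1 Introduction

**Background.** In a latent tree model, a state is broadcast along the edges of an unknown tree and observed only at the leaves. The learner receives independent copies of the leaf states and must recover the tree. The problem is basic in the theory of graphical models [CTAW11]. In phylogenetics, the leaves are species and the copies are the sites of a sequence alignment.

Counting trees shows that $\Omega(\log n)$ sites are necessary. Steel conjectured that this many suffice whenever the edges are short enough for ancestral states to be estimated. The conjecture has been proved in several settings, all of which assume one rate of evolution for all sites.

In real alignments some sites hardly change and others are close to noise. It is therefore standard to multiply all edge lengths at a site by a hidden random rate, most often Gamma distributed [Yan93]. The data then come from a mixture of tree models, and the logarithmic theorems do not apply. We ask whether $O(\log n)$ sites still suffice, and for which rate distributions.

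**Setup.** Let $T$ be an unrooted tree with leaves $[n]$ and internal degrees three. Its edges have lengths $\tau_e\in[f,1]$, and $d$ is the resulting path metric. The states are $\mathbb Z_q$. Let $G$ be a reversible rate matrix with off-diagonal entries in $[\alpha/q,1/q]$. The numbers $q\ge2$ and $\alpha,f\in(0,1]$ are known constants.

There are $k$ independent sites. Site $s$ draws a rate $\lambda_s$ from a distribution $F$ on $[0,\infty)$. It then draws states $(X^s_v)_{v\in T}$ from the stationary Markov process with transition matrix $\exp(\lambda_s\tau_eG)$ on edge $e$. We observe the leaf states and know none of $T,\tau,G,F$ or the rates.

The upper bounds on $\tau_e$ and $G$ only fix units, since any other bounds can be absorbed into $F$. The case $\alpha=1$ is the *symmetric model*, and with $q=4$ it is the Jukes–Cantor model. In the symmetric model an edge of length one has correlation $e^{-\lambda}$, so the Kesten–Stigum condition [KS66] reads $\lambda<\log\sqrt2$.

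Our guarantee depends on $F$ through its *collective quality* below a cutoff $\kappa$,
$$Q(\kappa)\;\equiv\;\mathbb E\big[\lambda\,\mathbb I(\lambda\le\kappa)\big].$$
The indicator discards fast sites, which forget the deep part of the tree. The factor $\lambda$ discounts very slow sites, which seldom change on a given edge.

**Possible deviations from our model.** We allow invariable sites, heavy tails and an overwhelming majority of saturated sites. We do require independent, correctly aligned sites that share one tree and have proportional edge lengths. Mixtures of topologies, and rates that drift along the tree, are outside the model.

**Prior work.** For a single rate, polynomially many sites suffice whenever the edge lengths are bounded above and below [ESSW99]. Mossel [Mos04] proved Steel's conjecture for two symmetric states on balanced trees, with a polynomial lower bound beyond the threshold. Daskalakis, Mossel and Roch [DMR11] treated general trees with discretized lengths, and Mihaescu, Hill and Rao [MHR13] gave a faster algorithm. Also under discretization, Roch [Roc10] handled reversible models, and Roch and Sly [RS17] analyzed maximum likelihood. Mossel, Roch and Sly [MRS13] obtained $O(\log^2n)$ sites for reversible models on balanced trees without discretization.

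With unknown rates, even identifiability can fail [SSH94]. For the Gamma family it was established by Allman, Ané and Rhodes [AAR08]. The closest work to ours is by Mossel and Roch [MR13]. They measure the rate of a site on many close pairs of leaves, collect sites of nearly equal rate, and apply a distance method. This requires a number of sites polynomial in $n$, and we know of no smaller bound for general trees.

We take the close-pair statistic from [MR13], recursive voting and its analysis from [Mos04], and the detection of overlapping subtrees by quartets from [DMR11]. One of our statistics is a linear invariant of the kind introduced by Lake [Lak87], written in Fourier form [ES93]. The comparison with an oracle in terms of a collective quality follows Karger, Oh and Shah [KOS14], whose updates resemble our site scores, as explained in Section 2.4.

**Contributions.** We prove that $O(\log n/Q(\kappa))$ sites suffice on every binary tree, with a constant independent of $F$. The cutoff $\kappa$ is a positive constant for general reversible models. It can be any number below $\log\sqrt2$ for symmetric models with $q\ge3$. We also prove an oracle lower bound. Together with a recent determination of the four-state reconstruction threshold, these results identify exactly the rate distributions under which Jukes–Cantor trees can be learned from $O(\log n)$ sites.

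## 2 Main result

The algorithm sorts the sites into classes by a reliability score, and then tries to assemble the tree from each class. We describe it first, and then state the upper and lower bounds.

### 2.1 Algorithm

Split the sites into three equal blocks, numbered $0,1,2$. All unspecified parameters below are constants fixed in Section 3. None depends on $F$.

**Scoring the sites.** For leaves $a\ne b$, put $A_{ab,s}=\mathbb I(X_a^s\neq X_b^s)$. For a subset $U$ of block 0, let
$$x^U_{ab}=\sum_{s\in U}A_{ab,s}.$$
Build a matching $M_U$ of $N=\lfloor n/10\rfloor$ pairs by repeatedly choosing two unused leaves with the smallest $x^U_{ab}$. Each site $s$ of blocks 1 and 2 receives the score
$$y_s=\min_{U\in\mathcal U}\ \frac1N\sum_{ab\in M_U}A_{ab,s}.$$
In the *full* version, $\mathcal U$ contains all subsets of block 0. In the *fast* version, it contains only the whole block.

Draw $\sigma_0$ uniformly from $[\sigma,\sigma+\xi]$, and cut $[0,\infty)$ into cells at the points $\sigma_0,\sigma_0+\xi,\sigma_0+2\xi,\dots$. The sites with scores in $[0,\sigma_0)$ form the *slow class*. In the symmetric model with $q\ge3$, every other cell with left endpoint at most $(1-1/q)(1-e^{-9\kappa})$ defines a *middle class*. All remaining sites are discarded.

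Within one block, let $H$ be the minimum, over pairs of leaves, of the number of slow sites at which they differ. We process the slow class if $H\ge C_0\log n$ in both blocks 1 and 2. We process a middle class if it has at least $C_0\log n$ sites in both.

**Candidates and messages.** A *candidate* is a rooted binary tree on a subset of $[n]$, with children ordered by their smallest leaves. The *join* $(K,K')$ of two candidates with disjoint leaves gives them a common parent. The *parts* of $K$ are the subtrees at its non-root nodes, and $K^\circ$ is its first child. If $K$ is a leaf, its only part is itself and $K^\circ=K$.

The *index* of $(K,K')$ lists four leaves: the smallest leaf of each child of $K$ and of each child of $K'$. If $K$ or $K'$ is a leaf, that leaf is listed twice.

At each site, a candidate $J$ has a *message* $S_J\in\mathbb Z_q$. The message of a leaf is its state. Otherwise, the descendants of $J$ at depth $\ell$ vote with their messages, and a leaf at depth $j<\ell$ casts $2^{\ell-j}$ votes. The most frequent state wins. A tie goes to the tied state that appears first from the left. This rule commutes with every permutation of the states.

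**Tests.** Each test uses the sites of one class in one block. For four candidates $J_1,\dots,J_4$, we abbreviate $S_{J_i}$ to $S_i$.

In the slow class, take $\ell=2$, and let $D(J,J')$ count the sites with $S_J\ne S_{J'}$.

- $\mathrm{near}_r(J,J')$ holds if $D(J,J')\le t(r)H$.
- $\mathrm{split}(12|34)$ holds if the pattern $S_1=S_2\neq S_3=S_4$ is more frequent than the corresponding pattern for each of the other two pairings.
- $(K,K')$ is *admitted* if $D(K^\circ,K'^\circ)\le t_0H$.

In a middle class, write $\langle\cdot\rangle$ for the average over sites, and set
$$Z(12|34)=\Big\langle\cos\tfrac{2\pi}{q}(S_1+S_2-S_3-S_4)\Big\rangle .$$

- $\mathrm{near}_r(J,J')$ holds if $\langle\cos\frac{2\pi}q(S_J-S_{J'})\rangle\ge t(r)$.
- $\mathrm{split}(12|34)$ holds if $Z(13|24)-Z(12|34)\ge t_1$.
- $(K,K')$ is *admitted* if $\mathrm{near}_4(K^\circ,K'^\circ)$ holds and every child $J$ of $K$ or $K'$ passes the following edge test. Let $J_1,J_2$ be the children of $J$, or both equal to $J$ if it is a leaf. Let $J_3$ be the sibling of $J$. Let $J_4$ be $K'^\circ$ if $J$ is a child of $K$, and $K^\circ$ otherwise. Require
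$$Z(13|24)\ge t_0\qquad\text{and}\qquad Z(12|34)\ge\theta_1Z(13|24).\tag{1}$$

The two kinds of class have separate constants. In either kind, $(K,K')$ is *verified* if both of the following hold:

- $\mathrm{near}_{r_1}(K^\circ,K'^\circ)$.
- $\mathrm{split}(12|34)$, for all four parts taken from $K$ and $K'$ that have disjoint leaves, are pairwise $\mathrm{near}_{r_2}$, and are separated as $12|34$ by an edge of the join.

> **Reconstruction Algorithm**
>
> **Input:** the leaf states of $k$ sites. **Output:** a tree on $[n]$.
>
> 1. Compute the scores and the classes.
> 2. For each processed class, start with a table containing the $n$ leaves. Repeat $n$ times:
>    - List the joins of two entries that are admitted on block 1 and verified on block 2.
>    - Replace the table by the leaves and, for each index that occurs, one listed join with the most leaves. Break ties by a fixed order.
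> 3. If some final table has an entry with $n$ leaves, output it with its root suppressed.

### 2.2 Performance guarantee

**Theorem 2.1.** *There is a constant $\kappa_0=\kappa_0(q,\alpha,f)>0$ with the following property. Let $\kappa=\kappa_0$ or, in the symmetric model with $q\ge3$, let $\kappa$ be any number in $(0,\log\sqrt2)$. There are positive constants $C,c,n_0$, depending only on $q,\alpha,f,\kappa$, such that for all $n\ge n_0$, all $k\le n^c$ and all $T,\tau,G,F$:*

1. *If $k\ge C\log n/Q(\kappa)$, the full version outputs $T$ with probability at least $1-n^{-c}$, in time $2^kn^{O(1)}$.*
2. *If $k\ge C\log n/Q(\kappa)^2$, the fast version does so in time $O(kn^{13})$.*

The proof is in Section 3.1. Surplus sites can be dropped to meet the condition $k\le n^c$. For a fixed $F$ with $Q(\kappa)>0$, both versions need $O(\log n)$ sites and then run in polynomial time.

**Corollary 2.2.** *Fix $F$ with $\mathbb P(0<\lambda\le\varepsilon)>0$ for every $\varepsilon>0$. Then $\Theta(\log n)$ sites are necessary and sufficient to reconstruct $T$, and this can be done in polynomial time.*

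*Proof.* We have $Q(\kappa_0)>0$, so Theorem 2.1 applies. Conversely, there are $e^{\Theta(n\log n)}$ trees and only $q^{nk}$ data sets. ∎

The corollary covers Gamma and log-normal rates, with or without invariable sites. Its hypothesis is unchanged when $F$ is rescaled, so it holds for any fixed upper bound on the edge lengths.

### 2.3 Fundamental limit

Consider the complete binary tree of depth $h$ with unit edges and rate $\lambda$. Let $\varepsilon_h(\lambda)$ be the largest total variation distance between the leaf distributions given two different root states. Call $\lambda$ *reconstructible* if $\varepsilon_h(\lambda)\not\to0$, and define
$$Q^*\equiv\mathbb E\big[\lambda\,\mathbb I(\lambda\text{ is reconstructible})\big].$$

**Theorem 2.3.** *Fix $G$, $F$ and a number $Q'>Q^*$. If $k\le\log n/(10Q')$, then the worst-case probability of recovering $T$ tends to zero for every estimator. This holds even if all edges have length one and the estimator is given $G$ and every $\lambda_s$.*

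The proof is in Section 3.6. On all distributions with $Q(\kappa)\ge Q^*/2>0$, the full version therefore matches the oracle up to a factor that does not depend on $F$.

A recent preprint [Ope26] proves that the ferromagnetic four-state Potts model on the $d$-ary tree, with edge correlation $\theta$, is reconstructible exactly when $d\theta^2>1$. We use it only for the "only if" direction of the next statement.

**Corollary 2.4.** *Fix $F$. In the Jukes–Cantor model, $O(\log n)$ sites suffice for all trees if and only if $\mathbb P(0<\lambda<\log\sqrt2)>0$.*

*Proof.* If this probability is positive, then $Q(\kappa)>0$ for some $\kappa<\log\sqrt2$, and Theorem 2.1 applies. Otherwise $Q^*=0$ by [Ope26], and Theorem 2.3 applies with every $Q'>0$. ∎

### 2.4 Connections to crowdsourcing

Karger, Oh and Shah [KOS14] study workers who each answer one batch of tasks, with a reliability drawn from an unknown prior. Their algorithm alternates between estimating answers and estimating reliabilities, and it never computes a message from its own recipient. Its budget scales inversely with the collective quality of the crowd, as an oracle's does. Majority voting pays the inverse square.

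Here a worker is a site, and a task asks whether two leaves are close. The quantities $x_{ab}^U$ and $y_s$ resemble one task update and one worker update. Because they use different blocks, no site helps choose the pairs on which it is scored. The fast version starts from an unweighted vote, which is the only source of the factor $Q^{-2}$. The full version tries every zero-one weighting.

A similar exclusion of feedback appears in the assembly of the tree. A join may skip a branch that is not yet visible, and its admission may then be a borderline decision. The entries of a table thus depend on the data and range over an exponentially large family, which rules out a direct union bound. We choose the index so that each entry, including its shape, depends only on the data on its own side of an edge.

### 2.5 Discussion

**Why sorting the sites is not enough.** With $O(\log n)$ sites and a continuous $F$, a class of useful size has constant width. Two different rates within it can be distinguished almost perfectly from a single site. The class is therefore far from a single-rate sample, and the earlier theorems cannot be applied to it. We instead compute messages separately at each site and use tests that are linear in the site frequencies.

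**The phase transition.** For a single rate, long edges force polynomial sequence length [Mos04]. Corollary 2.4 shows that, under rate variation, the transition is governed by the slowest variable sites. Under Gamma rates it disappears, and long edges affect only the constant in front of $\log n$.

## 3 Proof of main results

We first record two facts about the model.

The matrix $I+G$ is stochastic, with all entries at least $\alpha/q$. We can thus generate a site outward from any vertex by placing a $\mathrm{Poisson}(\lambda\tau_e)$ number of *events* on each edge $e$. Each event applies an independent random map to the state. With probability $\alpha$ it is a *refresh*, which replaces the state by a uniform one.

Next, let $\mu(t)$ be the probability that $X_u\ne X_v$ when $\lambda d(u,v)=t$. By reversibility,
$$\mu(t)=\sum_jc_j(1-e^{-\gamma_jt}),$$
where $c_j\ge0$ and the $\gamma_j\in[\alpha,2]$ are the nonzero eigenvalues of $-G$. Every stationary probability is at least $\alpha/q$, so $\sum_jc_j\ge\alpha/q$. With $\beta=\alpha^2/(2q)$, we obtain
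$$\beta\min(t,1)\le\mu(t)\le t,\qquad \mu'(t)\ge\beta e^{-2t}.\tag{2}$$

The constants are chosen in the following order. Section 3.3 fixes the constants of the slow class and then a small $\lambda_1\le1/2$. We set
$$\sigma=\beta f\lambda_1,\qquad \kappa_0=\lambda_0=\sigma/10,\qquad\lambda_2=2/f.$$
Section 3.4 fixes the constants of the middle classes and then a small $\xi\le\min(\sigma,1/200)$. Finally, we take $C_0$ large and $C$ much larger.

### 3.1 Proof of the main result in Theorem 2.1

Call a middle class *large* if it has at least $C_0\log n$ sites in each of blocks 1 and 2. Call the slow class *large* if its rates sum to at least $(C_0/4)\log n$ in each. A class is *useful* if it is the slow class or contains a site of rate at most $\kappa$.

The first lemma removes the dependence of a site's class on its states. It is proved in Section 3.2.

**Lemma 3.1.** *There are a constant $c_1>0$ and a function $\bar y$, determined by block 0, such that the following hold with probability $1-O(kn^{-c_1})$ when $k\le n^{c_1/3}$.*

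- *(a) Every score $y_s$ lies in the same cell as $\bar y(\lambda_s)$.*
- *(b) Rates in the slow class are at most $\lambda_1$. Rates in a middle class lie in a subinterval of $[\lambda_0,\lambda_2]$ of length at most $30\xi/f$.*
- *(c) Every processed class is large, and some useful class is processed.*

By (a), it is enough to analyze the algorithm with $\bar y(\lambda_s)$ in place of $y_s$. Condition on block 0, on $\sigma_0$ and on the rates, and assume (b). The classes are now fixed, and their sites are independent with their original laws. Fix a large class.

**Regions.** Deleting an edge of $T$ leaves two *regions*. The *apex* of a region is its endpoint of the deleted edge. The apexes of four disjoint regions span four pendant paths and a middle path of length at least $f$. In this way $T$ determines a pairing of the four regions.

The *span* of a candidate is the smallest subtree of $T$ containing its leaves. A candidate is *valid* if it is a leaf, or if suppressing its root gives the topology that $T$ induces on its leaves. Its edges then correspond to *edge paths* that partition the span. The two edges at its root form a single edge path, the *root path*.

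A leaf is *placed* in the region consisting of that leaf. Any other valid candidate is *placed* in a region if its leaves lie there and the apex is an interior vertex of its root path. The apex cuts the root path in two. The placed candidate is *$L$-short* if these two pieces and all its other edge paths have length at most $L$. The distance between placed candidates is the distance between their apexes.

A join is valid exactly when its two children can be placed in disjoint regions, and these regions are then unique. Hence every part of a valid candidate is placed, and parts with disjoint leaves have disjoint regions. Given $L\le L'$, call a candidate *sound* if it is a leaf, or a valid join of two $L$-short candidates whose root path has length at most $L'$.

A *clade* is a placed candidate that contains all leaves of its region. Two clades are *siblings* if their regions are disjoint and their apexes are one or two edges apart. Every non-leaf clade is a join of siblings, and so is $T$ when rooted on an edge.

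**The ideal run.** The *ideal run* is Step 2 with verification replaced by an exact check of validity. It does not use block 2. The next lemma is proved in Sections 3.3 and 3.4.

**Lemma 3.2.** *For a large class there are $L\le L'$ and a function $\Gamma(r)\ge r$ such that the following holds with*
$$r_1=3L',\qquad r_2=\Gamma(r_1)+4L',\qquad r_3=\Gamma(r_2).$$
*With probability at least $1-1/n$ over block 1:*

- *(A1) Every valid, admitted join of two sound entries of an ideal table is sound.*
- *(A2) If the class is useful, every join of siblings is admitted.*

*For fixed $L$-short placed candidates and $r\in\{r_1,r_2\}$, each of the following fails with probability at most $n^{-20}$ over block 2:*

- *(V1) Two with disjoint regions and distance at most $r$ are $\mathrm{near}_r$.*
- *(V2) Two whose spans are more than $\Gamma(r)$ apart are not $\mathrm{near}_r$.*
- *(V3) For four with disjoint regions and pairwise distances at most $r_3$, $\mathrm{split}(12|34)$ holds exactly when $T$ pairs them as $12|34$.*

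The last lemma says that an invalid join has a local witness. It is proved in Section 3.5.

**Lemma 3.3.** *Let $K,K'$ be sound, with disjoint leaves and with spans at distance at most $\Delta$. Suppose $(K,K')$ is invalid. Then four of their parts have disjoint regions, have pairwise distances at most $\Delta+4L'$, and are paired differently by $T$ and by $(K,K')$.*

By (A1) and induction, all ideal entries are sound. Condition on block 1, which fixes the ideal tables. There are $n$ rounds, $O(n^8)$ pairs of entries per round, and $O(n^4)$ tests per pair. With probability $1-O(1/n)$, properties (V1)–(V3) hold for all these tests.

Consider a join of two entries of an ideal table.

Suppose it is valid and admitted. Then it is sound, so $K^\circ$ and $K'^\circ$ are within distance $3L'$ and are $\mathrm{near}_{r_1}$. Any four parts examined in verification have disjoint regions, and by (V2) their distances are at most $r_3$. By (V3), the join is verified.

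Suppose instead that it is invalid. If the two spans are more than $\Gamma(r_1)$ apart, verification fails by (V2). Otherwise Lemma 3.3 gives four parts that are pairwise $\mathrm{near}_{r_2}$ by (V1), and they make verification fail by (V3).

It follows by induction that the actual run equals the ideal run. In particular, all entries are valid, so any entry with $n$ leaves yields $T$.

**Progress.** Let $(K,K')$ be valid with index $\iota=(a_1,a_2,b_1,b_2)$. The apex of $K$ is the median of $a_1,a_2,b_1$ in $T$, and the apex of $K'$ is the median of $b_1,b_2,a_1$. Thus $\iota$ determines both regions. Denote their union by $R(\iota)$.

A join of siblings contains every leaf of $R(\iota)$. It is therefore the unique largest valid candidate with its index. In a useful class, (A2) and induction show that the table after round $j$ contains every join of siblings of height at most $j$. After $n$ rounds it contains a rooting of $T$.

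There are $O(1)$ classes, so Lemma 3.1(c) and a union bound prove the error bound with $c=c_1/3$. Scoring takes polynomial time per subset $U$, and each of the $O(n^{13})$ tests takes time $O(k)$. This gives the running times. ∎

### 3.2 Proof of Lemma 3.1

Write $Q=Q(\kappa)$.

**One matching consists of close pairs.** In the full version, let $U$ be the set of sites in block 0 with rate at most $\kappa$. Then $x^U_{ab}$ is binomial with $k/3$ trials and success probability $p(d(a,b))$, where
$$p(r)=\mathbb E[\mu(\lambda r)\,\mathbb I(\lambda\le\kappa)].$$
This function is increasing. By (2), $p(9)\le9Q$ and $p(9)-p(8)\ge\beta e^{-18}Q$. Since $kQ\ge C\log n$, Chernoff bounds show that, with probability $1-1/n$, every pair at distance at most 8 has a smaller count than every pair at distance at least 9.

In the fast version, drop the indicator from $p$. The gap can only increase, and Hoeffding's inequality gives the same conclusion from $kQ^2\ge C\log n$.

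Draw $T$ in the plane. The $n$ cyclically consecutive pairs of leaves have total distance less than $4n$, so more than $n/2$ of them have distance at most 8. Used leaves spoil at most $4N\le0.4n$ of these pairs. One is always available, and hence all pairs of $M_U$ have distance less than 9.

Condition on such a block 0, and define
$$\bar y(\lambda)=\min_{U\in\mathcal U}\frac1N\sum_{ab\in M_U}\mu(\lambda d(a,b)).$$
Distinct leaves are at least $2f$ apart, so
$$\mu(2f\lambda)\le\bar y(\lambda)\le\mu(9\lambda).\tag{3}$$

**Part (a).** Fix any matching of size $N$ and a rate $\lambda\ge\lambda_0$. Root $T$, and put $j=\lfloor0.1\log_2n\rfloor$. Call a leaf *resolved* if, within $j$ edges, its path toward the root meets a refresh or reaches the root. A leaf is unresolved with probability at most $e^{-\alpha\lambda_0fj}=n^{-\Omega(1)}$.

Replace the state of every unresolved leaf by 0. The randomness of one edge, or the root state, now affects $O(n^{0.1})$ leaves. Consider the modified disagreement fraction and the fraction of unresolved leaves. By the bounded differences inequality, both are within $n^{-0.1}$ of their means, except with probability $\exp(-\Omega(n^{0.6}))$.

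For a small $c_1>0$, the original disagreement fraction is then within $n^{-c_1}$ of its mean. A union bound over the sites and the at most $2^k$ matchings gives $|y_s-\bar y(\lambda_s)|\le n^{-c_1}$ whenever $\lambda_s\ge\lambda_0$.

The probability that $\bar y(\lambda_s)$ is this close to a cell boundary is at most $2n^{-c_1}/\xi$. (This is the random rounding used in replicable learning [ILPS22].)

Now let $\lambda_s<\lambda_0$. Then $y_s$ is at most the fraction of pairs in the close matching whose path contains an event. This fraction has mean at most $9\lambda_0$, and each edge affects $O(1)$ pairs. Bounded differences gives $y_s<10\lambda_0=\sigma$, except with probability $e^{-\Omega(n)}$. Also $\bar y(\lambda_s)<\sigma$ by (3). This proves (a), and from now on we form the classes using $\bar y$.

**Part (b).** In the slow class, $\bar y(\lambda)<2\sigma=2\beta f\lambda_1$. By (2) and (3), $\lambda\le\lambda_1$.

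In a middle class, $\bar y(\lambda)\ge\sigma$, so $\lambda\ge\lambda_0$. The model is symmetric here, and $\mu(t)=(1-1/q)(1-e^{-t})$. Put
$$\psi(\lambda)=1-\frac q{q-1}\bar y(\lambda)=\max_{U\in\mathcal U}\frac1N\sum_{ab\in M_U}e^{-\lambda d(a,b)}.$$
Then $\psi(0)=1$, and $\psi(\lambda')\le e^{-2f(\lambda'-\lambda)}\psi(\lambda)$ for $\lambda'\ge\lambda$. On a middle class, $\psi\ge e^{-9\kappa}-2\xi\ge1/30$, and $\psi$ varies by at most $2\xi$. The first bound gives $\lambda\le2/f$. The two together give $\lambda'-\lambda\le30\xi/f$.

**Part (c).** Let $\Lambda$ be the sum of the slow rates in one block. By (2), every pair of leaves differs at $2\beta f\Lambda$ or more slow sites in expectation. Two leaves with a common neighbor differ at no more than $2\Lambda$ in expectation.

Chernoff bounds give the following, except with probability $n^{-21}$. If $\Lambda<(C_0/4)\log n$, then $H<C_0\log n$. Otherwise,
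$$\beta f\Lambda\le H\le4\Lambda.\tag{4}$$
Thus every processed class is large.

By (3), every rate at most $\kappa$ belongs to some class, and every rate at most $\kappa_0$ belongs to the slow class. There are at most $2/\xi$ middle classes. So either the slow class contributes at least $Q/2$ to $Q$, or some middle class receives a rate at most $\kappa$ with probability at least $\xi Q/4$ per site. Since $kQ\ge C\log n$, a Chernoff bound and (4) show that this class is useful and processed with probability $1-O(1/n)$. ∎

### 3.3 Proof of Lemma 3.2 for the slow class

We show that at a slow site, all short candidates in a region are usually correct at once. Let $B_L=3\cdot2^{2L/f}$, which bounds the number of vertices within distance $2L$ of a vertex. Call a region with apex $u$ *$L$-clean* at a site if every $L$-short candidate placed in it has message $X_u$. We claim that
$$\mathbb P(\text{not $L$-clean}\mid X_u)\le2B_L\lambda\qquad\text{whenever }4B_L^3\lambda\le1.\tag{5}$$

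A single leaf is always clean. For a larger region, suppose that its vertices within distance $2L$ of $u$ all have the same state. Suppose also that no two disjoint subregions with apexes among these vertices are both unclean. Then at most one of the four votes of any $L$-short candidate is wrong, because only leaves vote twice. The region is therefore clean.

By induction and the Markov property, these two conditions fail with probability at most
$$B_L\lambda+B_L^2(2B_L\lambda)^2\le2B_L\lambda.$$
This proves (5).

Now set
$$t_0=\frac{8+8B_1}{\beta f},\qquad L=L'=\frac{20t_0}\beta,\qquad t(r)=\frac{2r+8B_L}{\beta f},\qquad\Gamma(r)=\frac{8t(r)+16B_L+2}\beta.$$
These determine $r_1,r_2,r_3$. Choose $\lambda_1$ small in terms of all of them.

Let $\Lambda$ be the sum of the slow rates in the block under consideration. With probability at least $1-n^{-20}$, inequality (4) holds together with the following statements.

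1. Every region fails to be $L$-clean at no more than $4B_L\Lambda$ sites. It fails to be $1$-clean at no more than $4B_1\Lambda$ sites.
2. Let $r\in\{4,r_1,r_2,\Gamma(r_1),\Gamma(r_2)\}$. Vertices at distance at most $r$ differ at no more than $2r\Lambda$ sites. Vertices at distance at least $r$ differ at no fewer than $\beta r\Lambda/2$ sites.
3. If two disjoint regions have apexes at distance at least $L$, then at no fewer than $\beta L\Lambda/4$ sites both are $L$-clean and their apexes differ.
4. Property (V3) holds for all $L$-short placed candidates.

Statements 1–3 follow from (2), (5), Chernoff bounds and a union bound over $O(n^2)$ choices.

For statement 4, fix four regions as in (V3), paired as $12|34$. There are nine possible *faults*: one of the regions is not $L$-clean, or the ends of one of the five connecting paths differ.

With probability at least $\beta f\lambda/2$, the only fault is on the middle path. This forces the pattern of $12|34$ for any $L$-short candidates placed in these regions. The pattern of either other pairing requires two faults. By the Markov property, this has probability at most
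$$36(r_3+2B_L)^2\lambda^2\le\beta f\lambda/8.$$
These events depend only on the regions. Chernoff bounds and a union bound over $O(n^4)$ choices prove statement 4.

We now deduce the lemma.

**Admission.** Siblings are $1$-short, and $K^\circ,K'^\circ$ are within distance 4. Statements 1 and 2 give $D\le(8+8B_1)\Lambda\le t_0H$, which is (A2).

For (A1), admission gives $D(K^\circ,K'^\circ)\le4t_0\Lambda<\beta L\Lambda/4$. By statement 3, these two parts are within distance $L$. The path between them contains the new root path. Since $L'=L$, the sound candidates $K$ and $K'$ are $L$-short once placed. Hence the join is sound.

**Verification.** At distance at most $r$, statements 1 and 2 give $D\le(2r+8B_L)\Lambda\le t(r)H$. This is (V1).

If the spans are more than $\Gamma(r)$ apart, so are the apexes. Then
$$D\ge(\beta\Gamma(r)/2-8B_L)\Lambda>4t(r)\Lambda\ge t(r)H,$$
which is (V2). ∎

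### 3.4 Proof of Lemma 3.2 for a middle class

The model is now symmetric with $q\ge3$. Fix
$$2^{-1/2}<\theta_0<\theta_1<e^{-\kappa}.$$
Let $\lambda_+$ be the largest rate in the class, and define $L$ by $e^{-\lambda_+L}=\theta_0$. The algorithm does not use $L$.

**Accuracy of a fixed candidate.** Let $J$ be a fixed placed candidate with apex $u$. By symmetry,
$$\mathbb P(S_J=x\mid X_u)=m_J\,\mathbb I(x=X_u)+(1-m_J)/q$$
for a number $m_J$, which we call its *advantage*. We claim that there are $\ell$ and $m>0$, depending only on $q$ and $\theta_0$, such that
$$m_J\ge m\quad\text{for every $L$-short $J$ and every rate }\lambda\le\lambda_+.\tag{6}$$
The argument adapts the two-state proof of [Mos04].

Let $\nu=2^\ell\ge4$. Let $g_i$ be the advantage of the voting rule when vote $i$ is correct and the other votes are independent and uniform. Every vote is pivotal in some configuration, so $g_i\ge q^{-\nu}$. If $Y$ is the largest count among $\nu$ uniform votes, then
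$$\sum_ig_i=\frac{q\,\mathbb EY-\nu}{q-1}\ge c_q\sqrt\nu$$
for some $c_q>0$. Choose $\ell$ with $c_q(\sqrt2\theta_0)^\ell\ge2$, and put $m=\theta_0^{2\nu}q^{-\nu}/(2\nu)$.

We prove (6) by induction. A leaf has advantage one. For any other $J$, pad the top $\ell$ levels to a complete tree using edges of length zero. Each top edge is *open*, meaning that it copies its state, with probability at least $\theta_0$. Otherwise it draws a uniform state. Vote $i$ is *faithful*, meaning that it copies the state at its apex, with probability $m_i\ge m$. Otherwise it is uniform.

Condition on which edges are open and which votes are faithful. The votes connected to $u$ equal $X_u$, and the other clusters have independent uniform states. If the cluster of $u$ were also uniform, the advantage would be zero. Changing votes to $X_u$ cannot make $X_u$ lose, so the conditional advantage is nonnegative. There are two cases.

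- Some $m_i\ge1/(2\nu)$. With probability at least $\theta_0^{2\nu}/(2\nu)$, all top edges are open and vote $i$ is faithful. The conditional advantage is then at least $g_i$. Hence $m_J\ge m$.
- All $m_i<1/(2\nu)$. The event that only vote $i$ is faithful and its path to $u$ is open has probability at least $m\theta_0^\ell/2$. These events are disjoint, so $m_J\ge\frac12m\theta_0^\ell\sum_ig_i\ge m$.

This proves (6). Set
$$t(r)=\tfrac12m^2e^{-\lambda_2r},\qquad e^{-\lambda_0\Gamma(r)}=\tfrac12t(r),\qquad L'=\Gamma(4),$$
$$t_0=\tfrac12m^4e^{-6\lambda_2},\qquad t_1=\tfrac12m^4e^{-2\lambda_2r_3}(1-e^{-\lambda_0f}).$$
Then $\Gamma(r)\ge r$ and $L\le1/\lambda_0\le L'$.

**A linear identity.** Let $\chi(x)=e^{2\pi ix/q}$. The increments $\delta_e=X_v-X_u$ along the edges are independent and symmetric under negation. They satisfy $\mathbb E\chi(j\delta_e)=e^{-\lambda\tau_e}$ whenever $j\not\equiv0\pmod q$.

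Since the voting rule commutes with shifts, the offset $\zeta_J=S_J-X_u$ is a function of the increments in the span of $J$. For fixed $J$, we have $\mathbb E\chi(\pm\zeta_J)=m_J$.

Take four fixed candidates in disjoint regions paired as $12|34$. Let $P$ be the total length of the pendant paths, and let $\rho$ be the length of the middle path. In $S_1+S_2-S_3-S_4$, offsets and pendant increments have coefficients $\pm1$. Middle increments have coefficients $\pm2$, which are nonzero because $q\ge3$. For either other pairing, the middle coefficients vanish. The contributions of a site of rate $\lambda$ therefore have means
$$We^{-\lambda\rho}\ \text{ in }Z(12|34),\qquad W\ \text{ in }Z(13|24)\text{ and }Z(14|23),\tag{7}$$
where $W=m_{J_1}m_{J_2}m_{J_3}m_{J_4}e^{-\lambda P}$. This also holds when $J_1=J_2$ is a leaf, with its two pendant paths of length zero.

Similarly, a site contributes $m_Jm_{J'}e^{-\lambda d}$ in expectation to the near statistic of candidates in disjoint regions at distance $d$. If we only know that their spans are at distance $d>0$, the independent increments on the connecting path bound this mean by $e^{-\lambda d}$.

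**Verification.** By (6), the mean of the near statistic is at least $2t(r)$ in (V1). It is at most $t(r)/2$ in (V2).

In (V3), we have $P\le2r_3$ and $\rho\ge f$. By (7), the split statistic has mean at least $2t_1$ for the true pairing, and at most zero for the others. Hoeffding's inequality gives (V1)–(V3) when $C_0$ is large.

**Entries selected by the data.** The ideal entries depend on block 1, so (6) cannot be applied to them there. We show that (7) still holds with a different $W$.

First, *the ideal entry with index $\iota$ in a given round is a function of the block-1 states in $R(\iota)$.* To see this, consider a valid join with index $\iota$. Each child is placed in one of the two regions of $R(\iota)$. So it is either a leaf there or has an index $\iota'$ with $R(\iota')\subseteq R(\iota)$. Validity does not depend on the data, and admission reads only the leaves of the join. The claim follows by induction on the round.

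The same induction shows that the entry is unchanged if the states of one site are all shifted or all negated. Indeed, messages commute with these maps, and the cosine statistics are invariant under them.

Fix four disjoint regions. For each, fix either a leaf in it, or a round and an index $\iota$ with $R(\iota)$ contained in it. We also allow the first two regions to be the same single leaf. There are $O(n^{24})$ such choices, and they cover every edge test on a valid join in the ideal run.

For each site and each region, condition on the vector of increments inside the region *up to sign*. This determines the four entries, if they exist. The signs remain independent and uniform, and the increments outside the regions keep their law. In particular, the sites remain independent.

Each offset now has the form $\pm\zeta$ with a uniform sign. Its character and the conjugate character both have conditional mean $\cos(2\pi\zeta/q)$. Hence (7) holds conditionally at site $s$, with some real $W_s\in[-1,1]$ in place of $W$.

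The rates of the class satisfy
$$|e^{-\lambda_s\rho}-e^{-\lambda_+\rho}|\le\frac{30\xi}f\,\rho e^{-\lambda_0\rho}\le\frac{30\xi}{f\lambda_0}.$$
Let $\eta=\frac12t_0\min(\theta_1-\theta_0,\ e^{-\kappa}-\theta_1)$, and choose $\xi$ so that $30\xi/(f\lambda_0)\le\eta/2$. Hoeffding's inequality and a union bound show that, with probability $1-n^{-2}$, all these edge tests satisfy
$$\big|Z(12|34)-e^{-\lambda_+\rho}Z(13|24)\big|\le\eta.\tag{8}$$

The same conditioning applies to two regions. With probability $1-n^{-2}$, the near statistic of any two ideal entries placed in disjoint regions at distance $d$ is at most $e^{-\lambda_0d}+t(4)/2$.

**Admission.** Consider a valid, admitted join of sound ideal entries. Their parts are entries of earlier tables. The last bound puts $K^\circ$ and $K'^\circ$ within distance $\Gamma(4)=L'$, which bounds the new root path.

In the edge test for a child $J$, the middle path is exactly the path from $J$ to its parent. Inequalities (1) and (8) give
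$$e^{-\lambda_+\rho}\ge\theta_1-\eta/t_0\ge\theta_0,$$
so $\rho\le L$. Thus $K$ and $K'$ are $L$-short, which proves (A1).

Finally, suppose the class is useful. Then $\lambda_+\le\kappa+30\xi/f$, and for small $\xi$ we have $e^{-\lambda_+}\ge(e^{-\kappa}+\theta_1)/2$. All clades are therefore $L$-short. They form a fixed family of size $O(n)$, so (6) applies to them on block 1.

For siblings, $K^\circ$ and $K'^\circ$ are within distance 4, and every edge test has $P\le6$ and $\rho\le1$. With probability $1-n^{-2}$, Hoeffding's inequality gives $\mathrm{near}_4$, the first inequality in (1), and (8) for all these tests. The second inequality in (1) follows from (8) and the choice of $\eta$. This proves (A2). ∎

### 3.5 Proof of Lemma 3.3

A non-root edge path has a lower end, at the child, and an upper end, at the parent. We regard both ends of a root path as lower ends. All edge paths of $K$ and $K'$ have length at most $L'$.

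**A basic witness.** Suppose $p$ is an interior vertex of a non-root edge path of $K$, joining a part $z$ to its parent $y$. Suppose a part $z'$ of $K'$ has its region in the component of $T-p$ that avoids the span of $K$. Let $\tilde z$ and $\tilde y$ be the siblings of $z$ and $y$ in $K$.

The regions of $z,\tilde z,\tilde y,z'$ are disjoint. The join pairs them as $z\tilde z\,|\,\tilde yz'$, whereas $T$ pairs them as $zz'\,|\,\tilde z\tilde y$. The first three are within $3L'$ of $p$ and of one another. It therefore suffices to find such $p$ and $z'$ at distance at most $\Delta+L'$, possibly with the roles of $K$ and $K'$ exchanged.

**Disjoint spans.** Let the path connecting the spans have ends $p$ and $p'$. Unless $K$ is a leaf, $p$ is interior to an edge path of $K$, because $T$ has internal degrees three. The same holds for $p'$.

If each end lay on a root path or were a single-leaf candidate, the join would be valid. We may thus assume that $p$ lies on a non-root edge path. Let $z'$ be a lower end of the edge path containing $p'$, or let $z'=K'$ if $K'$ is a leaf. This gives a basic witness.

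**Intersecting spans.** Their intersection $I$ is a subtree containing no leaf of $T$. Every vertex of $I$ has degree at least two in both spans. Hence $I$ contains an edge and has at least two endpoints. At an endpoint, one incident edge is shared, one belongs only to the span of $K$, and one belongs only to the span of $K'$.

Say that $K$ *enters* at an endpoint if its private edge leads to a lower end of the edge path. Otherwise, say that it *exits*. If $K$ exits, its root path lies wholly in that private branch. So $K$ exits at no more than one endpoint, and at none if its root path meets $I$. The same statements hold for $K'$.

If $K'$ enters at an endpoint that is not on the root path of $K$, we have a basic witness. The same is true with $K$ and $K'$ exchanged.

In the remaining case, every endpoint is either an exit for both candidates or lies on both root paths. At most one endpoint is of the first kind, so some endpoint is of the second. Then there are no exits, and $I$ is a subpath of both root paths.

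At each end of $I$, one child of $K$ and one child of $K'$ have their regions in the two private branches. These four parts are within distance $2L'$ of one another. The tree $T$ pairs each child of $K$ with a child of $K'$, while the join pairs the two children of $K$. ∎

### 3.6 Proof of the oracle bound in Theorem 2.3

Let $h=\lfloor\frac12\log_2n\rfloor-2$. A *gadget* consists of three complete binary trees $T_1,T_2,T_3$ of depth $h$, joined as either $((T_1,T_2),T_3)$ or $((T_1,T_3),T_2)$. Attach $\lfloor\sqrt n\rfloor$ gadgets to a fixed tree on the remaining leaves. Give all edges length one, and choose the gadget types independently and uniformly.

Reveal the rates, the states at the gadget roots, and all states outside the gadgets. Their law does not depend on the types. Given this information, the gadgets are independent.

For one site of rate $\lambda$, consider the total variation distance between the leaf laws of the two types, given the state at the gadget root. Let $o_h(\lambda)$ be one minus its maximum over that state. Then
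$$o_h(\lambda)\ge\max\big\{e^{-4\lambda},\ (1-e^{-\alpha\lambda})^3,\ 1-3\varepsilon_h(\lambda)\big\}.$$
The first bound comes from having no event on the four top edges. The second comes from a refresh on each of the three edges above $T_1,T_2,T_3$. The third comes from coupling the leaves of the three subtrees separately.

The first two bounds show that $-\log o_h(\lambda)$ is bounded uniformly in $h$ and $\lambda$. The third shows that it tends to zero at every rate that is not reconstructible. By dominated convergence,
$$\limsup_{h\to\infty}\mathbb E[-\log o_h(\lambda)]\le4Q^*.$$

Additional sites can only help, so take $k=\lfloor\log n/(10Q')\rfloor$. By Hoeffding's inequality, with probability tending to one over the rates,
$$\prod_so_h(\lambda_s)\ge e^{-4Q'k}\ge n^{-0.4}.$$
On this event, the data of the two types can be coupled to agree with probability at least $n^{-0.4}$. The Bayes rule thus errs on each gadget with probability at least $n^{-0.4}/2$, independently across gadgets.

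Recovering $T$ requires recovering every type. The success probability of any estimator is therefore at most
$$\big(1-\tfrac12n^{-0.4}\big)^{\lfloor\sqrt n\rfloor}+o(1)=o(1).\qquad∎$$

## 4 Conclusion

Hidden rates preserve logarithmic sequence length as long as a positive fraction of the variable sites is slow enough. Our results leave four questions open.

*1. The cutoff for other models.* We reach the Kesten–Stigum bound only for symmetric models with at least three states. For two states or asymmetric matrices, the constant $\kappa_0$ is small and we do not claim it is sharp. This does not affect Corollary 2.2.

*2. Computation at the optimal budget.* The full version takes time $n^{O(1/Q)}$ with $\Theta(Q^{-1}\log n)$ sites. The fast version has a fixed exponent but uses $\Theta(Q^{-2}\log n)$ sites. We do not know whether one algorithm can have both advantages. We have not optimized the exponent or the constants.

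*3. Rates near the threshold.* The constant in Theorem 2.1 deteriorates as $\kappa$ approaches $\log\sqrt2$. A bound that is tight uniformly over all $F$ would have to quantify the value of a nearly critical site.

*4. Large alphabets.* For large $q$ and a single rate, logarithmic reconstruction extends beyond the Kesten–Stigum bound [MRS11]. It is natural to ask whether $Q^*>0$ is sufficient in every reversible model.
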